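# Factor Augmented Matrix Regression with Arbitrary Idiosyncratic Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor augmentation replaces correlated matrix covariates by a few factors and a nearly uncorrelated idiosyncratic matrix. For a low-rank coefficient, one difficulty remains: the idiosyncratic entries have different variances, and standardizing them destroys the low rank. We show that it can be overcome without any structure on the variances. For $p_1\times p_2$ covariates, fixed rank and any $\gamma>0$, we construct a predictor with excess risk of order $(p_1+p_2)^{1+\gamma}/n$, against a minimax lower bound of $(p_1+p_2)/n$. It runs in quasi-polynomial time. The variances and loadings are unknown, the factors may have any strength, and the coefficient need not be incoherent. Nuclear norm regression can have risk of order $p_1p_2/n$ in this model. The main tool is an algorithm that denoises any fixed-rank matrix, under arbitrary weights and on an arbitrary observation pattern, at nearly the minimax rate. To our knowledge, such guarantees previously required exponential time.

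*Keywords:* Matrix factor models; Matrix regression; Heteroskedasticity; Weighted low-rank estimation; Quasi-polynomial algorithms.

## 1 Introduction

The entries of a data matrix are seldom on a common scale. In a panel of countries and economic indicators, volatility depends on the particular pair of country and indicator, and need not be a country effect times an indicator effect. We ask what this heterogeneity costs in the Factor Augmented Matrix Regression (FAMAR) of Chen, Fan and Zhu (2024). One observes independent pairs $(y_t,X_t)$, $t\in[n]$, with

$$
\begin{cases}
y_t=\langle A^*,F_t\rangle+\langle B^*,U_t\rangle+\varepsilon_t, & \textit{Matrix Factor Regression}\\
X_t=R^*F_tC^{*\top}+U_t. & \textit{Matrix Factor Model}
\end{cases}\tag{1}
$$

Here $F_t\in\mathbb R^{k_1\times k_2}$ and $U_t\in\mathbb R^{p_1\times p_2}$ are latent, and $\operatorname{rank}(B^*)\le r$. We write $p=p_1+p_2$.

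The premise of FAMAR is that removing the factors decorrelates the covariates, so that the structure of $B^*$ can be exploited. Suppose the decorrelation is perfect, so the entries of $U_t$ are independent with variances $s_{ij}$. Can one then attain the rate $p/n$ without an exhaustive search? The following examples locate the difficulty.

**Example 1 (Sparse coefficient).** Standardization replaces $B^*_{ij}$ by $\sqrt{s_{ij}}B^*_{ij}$, which preserves sparsity. Kelner et al. (2024) obtain error bounds free of the variances even with latent factors.

**Example 2 (Separable variances).** If $s_{ij}=s_is'_j$, standardization rescales rows and columns and preserves the rank. For a general profile it can turn rank one into full rank.

**Example 3 (Two variance levels).** Let $s_{ij}=1$ on a set $G$, and let $s_{ij}$ be negligible elsewhere. Only the entries of $B^*$ on the arbitrary pattern $G$ are then visible, and they can be small because of cancellation. For instance, take unit vectors $a_i\in\mathbb R^3$, $B^*_{ij}=\sqrt p\,\langle a_i,a_j\rangle$, and $G=\{(i,j):|B^*_{ij}|\le1\}$. The usual norms of $B^*$ greatly overstate the visible signal.

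We answer the question affirmatively, up to a factor $p^\gamma$ in the risk, with running time $\exp\{(\log p)^C\}$. The guarantee holds for every profile and every coefficient, subject only to a quasi-polynomial bound on the range of the parameters.

Analyses of nuclear norm regression, including Negahban and Wainwright (2011) and Chen, Fan and Zhu (2024), rest on restricted strong convexity and deteriorate with $\max s_{ij}/\min s_{ij}$. Hou, Gao and Tsay (2026) address the different problem of weak factors with sparse loadings. Landa et al. (2026) equalize general noise profiles by row and column scaling.

Our problem is a statistical form of weighted low-rank approximation (Srebro and Jaakkola, 2003), which is NP-hard even at rank one (Gillis and Glineur, 2011). Its known algorithms with accurate guarantees need weights of low rank (Razenshteyn, Song and Woodruff, 2016), or a spectral gap together with incoherence (Bhojanapalli and Jain, 2014; Li, Liang and Risteski, 2016). Max-norm and weighted trace-norm methods allow arbitrary patterns (Srebro and Shraibman, 2005; Foygel et al., 2011). Their rates are slow and scale with a norm of $B^*$. Our estimator is not constrained to have low rank, so the NP-hardness result does not apply to it.

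We use several existing ideas. Decomposing a graph into parts with few large eigenvalues, and enumerating their eigenspaces, comes from Kolla (2011) and Arora, Barak and Steurer (2015). Shrinking sets of possible labels with little advice is in the spirit of Kleitman and Winston (1982). What is new is the use of noisy row and column energies to run these procedures on an unknown part of the matrix, together with an ellipsoid refinement that resolves cancellations at all scales.

Section 2 describes the method, Section 3 states its guarantees, and Section 4 concludes. The supplement gives the exact procedures and all proofs.

## 2 Variance-Adaptive Factor Augmentation

The method repeatedly denoises the covariance between $X_t$ and the current residual. This matrix is not of low rank, but it belongs to a class that is closed under entrywise scaling and under subtraction of known matrices. Regard rows and columns as the vertices of a bipartite graph. Fix $M\ge1$ and put $\Lambda=\exp\{(\log p)^M\}$.

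**Definition 1 (Pairwise bilinear model).** Let $G\subseteq[p_1]\times[p_2]$. A vector $\theta\in\mathbb R^G$ is *pairwise bilinear of dimension $d$* if
$$\theta_{ij}=a_i^\top Q_{ij}a_j,\qquad (i,j)\in G.$$
The forms $Q_{ij}\in\mathbb R^{d\times d}$ are known, and each row or column has an unknown label $a_i\in\mathbb R^d$. All forms and labels have norm at most $\Lambda$. A *copy* of $\theta$ is $\theta+\xi$, where $\xi$ has independent centered Gaussian entries whose unknown variances are at most one.

For $G'\subseteq G$, define the *energy* $\mathcal E(G')=\sum_{(i,j)\in G'}\theta_{ij}^2$, and let $N(G')$ count the vertices that $G'$ touches. The *gain* of a vector $\phi$ is
$$\operatorname{gain}(\phi)=\|\theta\|^2-\|\theta-\phi\|^2=2\langle\phi,\theta\rangle-\|\phi\|^2 .$$
Gains add over disjoint supports.

### 2.1 Energy Weighting and Ellipsoid Refinement

Fix $\gamma\in(0,1]$ and put $\epsilon=20^{-1/\gamma}$. Edge-disjoint subgraphs $G^{(1)},G^{(2)},\dots$ of $G$ form a *cheap family* if
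$$\max_l|G^{(l)}|\le\epsilon|G|,\qquad \sum_lN(G^{(l)})^{1+\gamma}\le N(G)^{1+\gamma}.$$
Algorithm 1 either passes a constant fraction of the energy to a cheap family, or removes a constant fraction of the error.

> **Algorithm 1: Weak learner on $G$.**
>
> 1. Estimate the energy at each vertex. Set aside the vertices whose neighbors carry unusually much energy.
> 2. Set aside the small vertex sets in which the energy-weighted random walk lingers.
> 3. Attach to each vertex an ellipsoid meant to contain its label. Refine the ellipsoids repeatedly, branching over a short list of updates.
> 4. On each branch, extract a sparse subgraph from the edges whose values remain highly uncertain.
> 5. On each branch, denoise the other edges by a semidefinite program.
> 6. Recurse on the cheap families from Steps 1, 2 and 4. Use a fresh copy to choose among all the resulting candidates.

The energy estimates may be far too noisy to identify any important row or column. They are unbiased and independent, however, so their sums over neighborhoods are accurate. This is enough to simulate the random walk.

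### 2.2 Augmenting the Regression

We maintain a list of linear features of $X_t$. In each round, we regress $y_t$ on the list and apply Algorithm 1 to standardized covariances between $X_t$ and the residual. The output defines one new feature, as in partial least squares.

If the new feature has moderate conditional variance, it reduces the prediction error. If it has large conditional variance, it reveals a substantial part of the latent factors. The second outcome can occur only $O(\log\Lambda)$ times. Factors therefore enter when they are needed, and the loadings are never estimated.

## 3 Theoretical Results

Throughout, $d,r,k_1,k_2,M,\gamma$ are fixed and $p$ is large. *Polylogarithmic* means at most $(\log p)^C$, and *quasi-polynomial* means at most $\exp\{(\log p)^C\}$, where $C$ depends only on the fixed quantities.

### 3.1 Analysis of the Denoiser

**Proposition 2.** Let $\theta$ be pairwise bilinear. Algorithm 1 uses polylogarithmically many independent copies, runs in quasi-polynomial time, and returns $\hat\phi\in\mathbb R^G$ with
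$$\mathbb E\operatorname{gain}(\hat\phi)\ \ge\ \tfrac1{40}|G|^{-\gamma}\mathcal E(G)-p^\gamma N(G)^{1+\gamma}.$$

**Theorem 3.** Let $\theta$ be pairwise bilinear, and observe a single $Y\sim N(\theta,I)$. For every $\gamma>0$, there is a quasi-polynomial time estimator with
$$\mathbb E\|\hat\theta-\theta\|^2\le p^{1+\gamma}.$$

Taking $Q_{ij}=\sigma_{ij}^{-1}I_r$ gives the following.

**Corollary 4.** Let $B$ have rank at most $r$ and norm at most $\Lambda$. On an arbitrary pattern $G$, observe its entries with independent $N(0,\sigma_{ij}^2)$ errors, where $\sigma_{ij}\ge\Lambda^{-1}$ are known. There is a quasi-polynomial time estimator with
$$\mathbb E\sum_{(i,j)\in G}(\hat B_{ij}-B_{ij})^2/\sigma_{ij}^2\le p^{1+\gamma}.$$

**Remark 1.** Corollary 4 also covers correlated fixed designs in matrix regression. Suppose the noise variance $\sigma^2$ is known and the Gram matrix satisfies $S/\kappa\preceq\hat\Sigma\preceq S$ for a known positive diagonal $S$. Add Gaussian noise to the least squares estimator to make its covariance $\kappa\sigma^2S^{-1}/n$. Within its range conditions, the corollary then gives in-sample risk $\kappa\sigma^2p^{1+\gamma}/n$. Only the conditioning after standardization enters.

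### 3.2 Statistical Convergence of FAMAR

**Assumption 5.** In (1), $F_t$, $U_t$ and $\varepsilon_t$ are independent, centered and Gaussian, and the entries of $U_t$ are independent. The variances $s_{ij}$ and $\sigma^2=\operatorname{var}(\varepsilon_t)$ lie in $[\Lambda^{-1},\Lambda]$. The matrices $A^*,B^*,R^*,C^*$ and $\operatorname{cov}(\operatorname{vec}F_t)$ have norm at most $\Lambda$.

Let $\sigma_*^2=\operatorname{var}(y\mid X)$, and define the excess risk $\mathcal R(\beta)=\mathbb E(y-\langle\beta,X\rangle)^2-\sigma_*^2$.

**Theorem 6.** Let $\gamma>0$ and $p^{1+\gamma}\le n\le\Lambda$. There is a quasi-polynomial time estimator $\hat\beta$, using only the data and $(r,k_1,k_2,M,\gamma)$, such that
$$\mathcal R(\hat\beta)\le\sigma_*^2\,\frac{p^{1+\gamma}}n$$
with probability $1-o(1)$, uniformly under Assumption 5.

**Remark 2.** If $A^*=R^{*\top}B^*C^*$, then $y_t=\langle B^*,X_t\rangle+\varepsilon_t$ and $\sigma_*=\sigma$. The theorem then also controls the coefficient:
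$$\sum_{i,j}s_{ij}(\hat\beta_{ij}-B^*_{ij})^2\le\sigma^2p^{1+\gamma}/n .$$
Restricting $B^*$ to one row or column gives a linear regression in dimension $p_1\vee p_2$, whose minimax risk is of order $\sigma^2p/n$. The exponent of $p$ is therefore optimal for every variance profile.

The next result shows that the penalized estimator has no such guarantee, even without factors.

**Proposition 7.** Let $p_1=p_2$ be even, $X_t=U_t$, $A^*=0$, $\sigma=1$ and $n\ge Cp_1^2$. Let $s_{ij}=p_1$ on the two diagonal blocks of size $p_1/2$, and $s_{ij}=1$ elsewhere. Take $B^*=e_1e_{p_2}^\top$. With probability $1-o(1)$, for all $\lambda\ge0$, the minimizer $\hat B_\lambda$ of
$$\frac1{2n}\sum_t(y_t-\langle B,X_t\rangle)^2+\lambda\|B\|_*$$
satisfies $\mathcal R(\hat B_\lambda)\ge c\,p_1p_2/n$.

All row and column sums of this profile are equal, so weighting the nuclear norm by these sums does not help.

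## 4 Conclusion

At fixed rank, independence of the idiosyncratic entries suffices for nearly minimax prediction in quasi-polynomial time. Comparable variances, pervasive factors and incoherence are all unnecessary.

The result is theoretical, and we report no experiments. The exponent in the running time is large and depends on the rank and on $\gamma$. We do not know whether polynomial time is possible, or whether $p^\gamma$ can be replaced by a logarithmic factor.

---

# Supplementary Material

## A Notations

Graphs are identified with their edge sets. We write $G[V]$ for an induced subgraph and $\partial i$ for a neighborhood, and put $Q_{ji}=Q_{ij}^\top$. The entrywise product is $\circ$, and $\|w\|_S^2=w^\top Sw$. Running time counts real arithmetic operations, random sampling, and spectral decompositions and semidefinite programs of polynomial size.

Successive steps use fresh copies or fresh data, while parallel branches share them. Probabilities are conditional on earlier steps. Besides standard Gaussian and Wishart tail bounds, we use two results.

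* *Maurey's lemma* (Pisier, 1981). In a Hilbert space, let $f=\sum_l\alpha_l\psi_l$ with $\|\psi_l\|=1$ and $\sum_l|\alpha_l|=W$. Then $f$ is within $W/\sqrt R$ of a sum of $R$ terms $\pm(W/R)\psi_l$.
* *Gaussian series* (Tropp, 2012). For $m_1\times m_2$ matrices $M_l$ and independent standard Gaussians $g_l$,
$$\mathbb P\Big(\Big\|\sum_l g_lM_l\Big\|\ge u\Big)\le(m_1+m_2)e^{-u^2/(2v)},\qquad v=\Big\|\sum_l M_lM_l^\top\Big\|\vee\Big\|\sum_l M_l^\top M_l\Big\|.$$

## B Theoretical Analysis of the Denoiser

We first state the main lemma and deduce Proposition 2 and Theorem 3. Its proof follows in Section B.3.

**Lemma 8.** Steps 1–5 use polylogarithmically many copies and quasi-polynomial time. They output a list of cheap families and a list of vectors in $\mathbb R^G$. If $\mathcal E(G)\ge p^\gamma N(G)$, then with probability at least $1/2$, either some listed family has total energy at least $\mathcal E(G)/5$, or some listed vector has gain at least $\mathcal E(G)/10$.

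### B.1 Proof of Proposition 2

On an empty graph, return zero. Otherwise the candidates are zero, the listed vectors, and, for each listed family, the sum of the recursive outputs on its members. Return the candidate nearest to a fresh copy. The recursion has depth $O(\log p)$, which gives the bounds on copies and time.

We use induction on $|G|$. Write $\mathcal E=\mathcal E(G)$, $\alpha=|G|^{-\gamma}\mathcal E/40$ and $\omega=p^\gamma N(G)^{1+\gamma}$. Let $\phi^*$ be the candidate of largest gain, which is nonnegative.

Since $\epsilon^{-\gamma}=20$, a cheap family with energy at least $\mathcal E/5$ yields expected gain at least $4\alpha-\omega$. Also $\mathcal E/10\ge4\alpha$. Lemma 8 therefore gives
$$\mathbb E\operatorname{gain}(\phi^*)\ge(4\alpha-\omega)/2 .$$
This remains true if $\mathcal E<p^\gamma N(G)$, because the right side is then negative.

Let $\xi$ be the noise of the selection copy, and put $\Xi=\max_{\phi\ne\phi^*}|\langle\xi,\phi-\phi^*\rangle|/\|\phi-\phi^*\|$. Then $\mathbb E\,\Xi^2$ is polylogarithmic. The selection rule gives $\|\hat\phi-\theta\|\le\|\phi^*-\theta\|+2\Xi$, and $\|\phi^*-\theta\|^2\le\mathcal E$. The loss of gain is thus at most
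$$4\Xi\sqrt{\mathcal E}+4\Xi^2\le\alpha+164|G|^\gamma\Xi^2 .$$
As $|G|^\gamma\le N(G)^{1+\gamma}$, its expectation is at most $\alpha+\omega/2$. Hence $\mathbb E\operatorname{gain}(\hat\phi)\ge\alpha-\omega$. ∎

### B.2 Proof of Theorem 3

Let $J=\lceil p^{4\gamma}\rceil$, and draw standard Gaussian vectors $g_1,\dots,g_J$ with average $\bar g$. The vectors $Y_l=Y+\sqrt J(g_l-\bar g)$ are independent $N(\theta,JI)$.

Start from $\phi=0$. For unused $l$, the vector $(Y_l-\phi)/\sqrt J$ is a copy of $(\theta-\phi)/\sqrt J$. This mean is pairwise bilinear, with labels $(a_i,1)$, forms $\operatorname{diag}(Q_{ij},-\phi_{ij})/\sqrt J$, and $M+1$ in place of $M$. Run Algorithm 1, add $\sqrt J$ times its output to $\phi$, and clip the entries to $[-\Lambda^3,\Lambda^3]$. Clipping cannot increase the error.

By Proposition 2, the mean squared errors satisfy
$$\Delta_{m+1}\le(1-p^{-2\gamma}/40)\Delta_m+Jp^{1+2\gamma}.$$
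There are enough copies for $\lceil p^{3\gamma}\rceil$ rounds, after which the error is at most $p^{1+9\gamma}$. Replace $\gamma$ by $\gamma/9$. ∎

### B.3 Proof of Lemma 8

Write $N=N(G)$ and $\mathcal E=\mathcal E(G)\ge p^\gamma N$. Cheapness can be checked, and any family that fails the check is discarded.

#### Step 1: Energy weights

Put $D=\lceil|G|/N\rceil\le3|G|/N$. Split each vertex into as few clones of degree at most $D$ as possible, giving each clone the original label. This leaves $\theta$ unchanged. The new number of vertices satisfies $N'\le3N$ and $N'D\le9|G|$. Merging clones never increases the number of vertices of a subgraph, and we merge them before recursing.

We run what follows for every power of two $\bar{\mathcal E}\in[1,\Lambda^9]$, and analyze the one with $\mathcal E\le\bar{\mathcal E}<2\mathcal E$. Define
$$e_i=\sum_{j\in\partial i}\theta_{ij}^2,\qquad \pi_i=\frac{e_i}{4\bar{\mathcal E}}+\frac1{2N'},\qquad b=\frac{\epsilon N'}{18D},\qquad \upsilon=p^{-\gamma}.$$
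Then $\sum_i\pi_i\le1$ and $\epsilon/18\le b\le p$. For every vertex set $V$,
$$|V|\le2N'\pi(V),\qquad \mathcal E(\text{edges touching }V)\le8\mathcal E\,\pi(V).\tag{2}$$

The measure $\pi$ is unknown. Estimate $e_i$ by $\sum_{j\in\partial i}Y_{ij}Y'_{ij}$, using one pair of copies for rows and another for columns. The resulting $\hat\pi_i$ are independent and unbiased. Since $D\le2N'D\pi_i$, $e_i\le4\bar{\mathcal E}\pi_i$ and $N'\le3\upsilon\bar{\mathcal E}$,
$$\operatorname{var}(\hat\pi_i)\le\frac{D+2e_i}{16\bar{\mathcal E}^2}\le\frac{\upsilon\pi_i}b.\tag{3}$$

Suppose a quantity $z\ge0$ has unbiased estimates of variance at most $3\upsilon z/b$. To *test $z$ at level* $\tau\ge\sqrt\upsilon/b$, compare the median of $\lceil\log^2p\rceil$ independent estimates with $3\tau/2$. By Chebyshev's inequality, outside an event of probability $e^{-c\log^2p}$, the answer "small" implies $z<2\tau$ and the answer "large" implies $z>\tau$. Our analysis involves polynomially many tests, so we take them all to be correct. By (3), we can test $\pi(V)$ for any known $V$.

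Test each $\pi(\partial i)$ at level $1/(2b)$, and delete the vertices declared large. As $\sum_i\pi(\partial i)\le D$, there are at most $2bD=\epsilon N'/9$ of them. They touch at most $\epsilon|G|$ edges, which we list as a cheap family with one member. Call the remaining graph $G_1$.

For $G'\subseteq G_1$, define
$$k_1(i,j)=b\,\mathbf 1\{ij\in G'\},\qquad (Pf)(i)=\sum_jk_1(i,j)\pi_jf(j),\qquad \mu(G')=b\sum_{ij\in G'}\pi_i\pi_j .$$
The operator $P$ is self-adjoint on $L^2(\pi)$ and satisfies $P\mathbf 1\le1$. It is therefore a contraction on $L^1(\pi)$ and $L^2(\pi)$, and $\mu(G')\le1/2$. The plug-in estimate of $\mu(G')$ is unbiased, with variance at most
$$\frac\upsilon b\sum_i\pi_i(P\mathbf 1)(i)^2+\frac{\upsilon^2}b\mu(G')\le\frac{3\upsilon\mu(G')}b .$$
So $\mu(G')$ can also be tested.

#### Step 2: Random walks

Norms of functions and kernels are taken in $L^2(\pi)$ and $L^2(\pi\otimes\pi)$, with the Frobenius norm on values. Let $k_t$ be the kernel of $P^t$, and put $H_t(G')=\|k_t\|^2$. We have $k_t\le b$ and $\sum_i\pi_ik_t(i,j)\le1$, so $H_t\le p$. Moreover, $H_t$ cannot increase when $t$ grows or edges are deleted.

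Let $\kappa$ be a known kernel whose values are square matrices of order at most $d^2$, with $\|\kappa(i,j)\|_{\rm op}\le k_1(i,j)$. Define
$$\kappa_t(i,o)=\sum_{j_1,\dots,j_{t-1}}\kappa(i,j_1)\pi_{j_1}\kappa(j_1,j_2)\cdots\pi_{j_{t-1}}\kappa(j_{t-1},o).$$
Let $\hat\kappa_t$ use an independent $\hat\pi$ at each position, and put $c_0=\lceil4/\gamma\rceil$.

**Lemma 9.** If $H_s(G')\le h$ with $h\ge1$, and $c_0s\le t\le\log p$, then $\|\hat\kappa_t-\kappa_t\|^2\le p^{-\gamma/2}h$ with probability at least $1-p^{-\gamma/4}$.

*Proof.* Expand each $\hat\pi$ as $\pi$ plus its error. Distinct products of errors are orthogonal. Errors at $m$ positions cut the walk into segments of lengths $l_0,\dots,l_m$. By (3), their contribution to $\mathbb E\|\hat\kappa_t-\kappa_t\|^2$ is at most
$$d^2(\upsilon/b)^m\sum_{j_0,\dots,j_{m+1}}\pi_{j_0}\cdots\pi_{j_{m+1}}\prod_{a=0}^mk_{l_a}(j_a,j_{a+1})^2 .$$
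Keep the longest segment. On the other $m$ segments use $k_l^2/b\le k_l$, and sum inward from the two ends. This leaves at most $d^2\upsilon^mH_{\lceil t/(m+1)\rceil}$.

There are at most $t^m$ choices of positions. Bound $H$ by $h$ when $m<c_0$, and by $p$ otherwise. The total is at most $p^{-3\gamma/4}h$, and Markov's inequality finishes the proof. ∎

**Lemma 10.** With probability $1-o(1)$, we can delete a cheap family from $G_1$ so that the remaining graph $G_2$ satisfies
$$H_{s_0}(G_2)\le p^{\gamma/4},\qquad H_{t_*}(G_2)\le h_*:=(\log p)^{100/\gamma}.$$
Here $s_0=O(1)$ and $c_0s_0\le t_*=O(\log\log p)$ are deterministic.

*Proof.* We describe one stage. Suppose $H_t(G')\le h$ with $h_*\le h\le p$. Put $\eta=h^{-\gamma/16}$, and suppose we have an estimate with $\|\hat k_t-k_t\|^2\le\eta h$. Clip it to $[0,b]$. We construct $G''\subseteq G'$ with $H_{t+1}(G'')\le h^{1-\gamma/32}$.

*Pieces.* For a vertex $o$, write $f_o=k_t(\cdot,o)$, $\hat f_o=\hat k_t(\cdot,o)$ and $\delta_o=\|\hat f_o-f_o\|$. For each $\tau=2^m\eta h\le b$ with integer $m\ge0$, let $S=\{\tau\le\hat f_o<2\tau\}$. Testing each $\pi(S\cap\partial j)$ in $G'$ at level $\eta/b$ gives a set $T$ with
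$$\{P\mathbf 1_S\ge2\eta\}\subseteq T\subseteq\{P\mathbf 1_S>\eta\}.$$
Put $V=S\cup T$. Then $\pi(T)\le\pi(S)/\eta$, so $|V|/N'\le4\pi(S)/\eta$.

Call $V$ a *piece* if $T\ne\emptyset$ and $|V|\le8N'/(\eta^2h)$. A piece has $\pi(S)>\eta/b$, so
$$w(V):=\eta^2\big(|V|/N'+1/b\big)\le5\eta\,\pi(S).\tag{4}$$
If instead $|V|>8N'/(\eta^2h)$, then $\tau\pi(S)>2$. Combined with $\tau\pi(S)\le1+\delta_o\sqrt{\pi(S)}$, this gives
$$\tau^2\pi(S)\le4\delta_o^2.\tag{5}$$

*Deletion.* We use a parallel covering scheme, as in Berger, Rompel and Shor (1994). Initially all $J=O(p\log p)$ pieces are active. For $l=\lceil\log_2J\rceil,\dots,0$, do the following.

1. For each active piece, test the $\mu$-mass of its remaining edges at level $w(V)$. Deactivate it if the answer is small.
2. Select each active piece independently with probability $\min(1,2^{2-l}\log p)$, and delete the edges inside the selected pieces.

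An edge lying in at least $2^l$ active pieces survives with probability at most $p^{-4}$. Thus, with probability $1-o(1)$, every edge remaining after round $l$ lies in fewer than $2^l$ active pieces, for all $l$. The final graph then has
$$\mu(G''[V])\le2w(V)\quad\text{for every piece }V.\tag{6}$$

In round $l$, the masses of the active pieces sum to at most $2^{l+1}\mu(G')\le2^l$. The expected sum of $w(V)$ over the pieces selected in that round is therefore at most $4\log p$. With probability $1-O(1/\log p)$, all selected pieces together satisfy $\sum|V|\le N'\eta^{-2}\log^3p$. Hence
$$\sum_{\rm selected}|V|^{1+\gamma}\le8N'^{1+\gamma}h^{-3\gamma/4}\log^3p\le N^{1+\gamma}/\log p.\tag{7}$$
Each piece contains at most $D|V|\le\epsilon|G|$ edges.

*The new kernel.* Let $P''$ be the operator of $G''$. If $V$ is a piece or $T=\emptyset$, then (4) and (6) give
$$\|P''\mathbf 1_S\|^2\le2\eta\,\pi(S)+\langle\mathbf 1_T,P''\mathbf 1_S\rangle\le22\eta\,\pi(S).$$
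Otherwise, (5) gives $\tau^2\|P''\mathbf 1_S\|^2\le4\delta_o^2$. We also have
$$f_o\le f_o\mathbf 1\{\hat f_o<\eta h\}+|f_o-\hat f_o|+\sum_\tau2\tau\mathbf 1_S .$$
The first term has squared norm at most $2\eta h+4\delta_o^2$, and $\sum_\tau\tau^2\pi(S)\le\|\hat f_o\|^2$.

Column $o$ of the $(t+1)$-step kernel of $G''$ is at most $P''f_o$. Apply Cauchy–Schwarz over the $O(\log p)$ levels and sum against $\pi_o$ to obtain
$$H_{t+1}(G'')\le C\eta h\log^2p\le h^{1-\gamma/32}.$$

*Schedule.* Start from $H_1\le p$. While the current bound $H_s\le h$ has $h>p^{\gamma/4}$, run a stage with $t=c_0s$, taking the estimate from Lemma 9. After $O(1)$ stages, $H_{s_0}\le p^{\gamma/4}$ for a constant $s_0$.

From then on, Lemma 9 gives squared error at most $p^{-\gamma/4}$ for every $t\in[c_0s_0,\log p]$. We can therefore run stages at $t=c_0s_0,c_0s_0+1,\dots$, and reach $h\le h_*$ in $O(\log\log p)$ stages. Assign each deleted edge to one selected piece containing it. By (7), the pieces from all stages form a single cheap family. ∎

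We list this family. On $G_2$, the range of any operator dominated by the walk can be enumerated.

**Lemma 11.** Let $\kappa$ be a kernel on $G_2$ as above, with $\kappa(j,i)=\kappa(i,j)^\top$, and put $(\mathcal Tg)(i)=\sum_j\kappa(i,j)\pi_jg(j)$. For fixed $\delta>0$, we can compute a quasi-polynomial list of functions with the following property. With probability at least $1-p^{-\gamma/4}$, every $\mathcal Tg$ with $\|g\|\le\sqrt d$ is within $\delta$ of a listed function.

*Proof.* The operator $\mathcal T$ is self-adjoint. Keep the spectral components of $g$ whose eigenvalues exceed $\delta/(4\sqrt d)$ in absolute value, and apply $\mathcal T^{1-t_*}$ to them. This gives $g'$ with $\|\mathcal T^{t_*}g'-\mathcal Tg\|\le\delta/4$. Its norm is polylogarithmic, because $t_*=O(\log\log p)$.

By Lemma 9, replacing $\kappa_{t_*}$ with $\hat\kappa_{t_*}$ changes $\mathcal T^{t_*}g'$ by $o(1)$. The result is a linear combination of the known columns of $\hat\kappa_{t_*}$. If these columns are normalized in $L^2(\pi)$, the absolute coefficients sum to at most $\|\hat\kappa_{t_*}\|\,\|g'\|$. This is polylogarithmic, since $\|\kappa_{t_*}\|^2\le d^2h_*$. By Maurey's lemma, a polylogarithmic number $R$ of columns gives error at most $\delta/4$.

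Now normalize the columns in the supremum norm, which does not require $\pi$. Since $\pi_i\ge1/(6p)$, the $R$ coefficients are at most $p$ in absolute value. List all combinations of $R$ such columns with coefficients in $p^{-1}\mathbb Z\cap[-p,p]$. Rounding costs at most $R/p$, and the list has size $p^{O(R)}$. ∎

#### Step 3: Ellipsoid refinement

Define the unknown quantities
$$z_i=(b\bar{\mathcal E})^{-1/4}\pi_i^{-1/2}a_i,\qquad Z_i=z_iz_i^\top+\Lambda^{-10}I .$$
Then $\|z_i\|\le\Lambda^2$ and $\theta_{ij}^2=\bar{\mathcal E}\,b\pi_i\pi_j(z_i^\top Q_{ij}z_j)^2$. Consequently
$$b\sum_{ij\in G_2}\pi_i\pi_j\operatorname{tr}(Z_iQ_{ij}Z_jQ_{ij}^\top)\le2.\tag{8}$$

A *state* is a collection of known invertible matrices $L_i$, initially $L_i=I$. Put
$$\tilde Q_{ij}=L_i^\top Q_{ij}L_j,\qquad W_i=L_i^{-1}Z_iL_i^{-\top},\qquad \bar W_i=W_i/(1+\operatorname{tr}W_i).$$
Fix the constants $\lambda=1000d$, $\nu=10^{-5}\epsilon^2$ and $T_0=4\lambda/\nu$. Call a vertex *lost* if $\operatorname{tr}W_i>1$. Let $G_w=\{ij\in G_2:\|\tilde Q_{ij}\|_F>T_0\}$ be the known set of *wide* edges. A state is *good* if
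$$\pi(\text{lost vertices})\le1/100\quad\text{and}\quad\mu(G_w)\le\nu^2 .$$

Consider the potential
$$\Psi=\sum_i\pi_i\{\lambda\log(1+\operatorname{tr}W_i)-\log\det W_i\}.$$
It is nonnegative and initially $O(\log\Lambda)$. We give each state a list of children, and show that some child lowers $\Psi$ by a constant unless the state is good.

*Inflation.* One child replaces every $L_i$ by $2L_i$. If the lost vertices have mass above $1/100$, this changes $\Psi$ by at most $d\log4-(\lambda/100)\log(8/5)\le-1$.

*Shrinkage.* Given matrices $0\preceq E_i\preceq I$, replace $L_i$ by $L_i(I+E_i)^{-1/2}$. Since $\log\det(I+E_i)\ge\frac12\operatorname{tr}E_i$, the change in $\Psi$ is at most
$$\ell(E):=\sum_i\pi_i\big\langle\lambda\bar W_i-\tfrac12I,\ E_i\big\rangle .$$

On wide edges put $q_{ij}=\tilde Q_{ij}/\|\tilde Q_{ij}\|_F$. For matrix-valued $g$, define
$$(\mathcal Tg)_i=b\sum_{j:\,ij\in G_w}\pi_j\,q_{ij}\,g_j\,q_{ij}^\top .$$
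Lemma 11 applies to this operator. Project each listed function, vertex by vertex, onto $\{0\preceq E_i\preceq I\}$, and let the corresponding shrinkages be the other children.

Suppose $\mu(G_w)>\nu^2$, and take $g=(I+2\lambda\bar W)/(1+2\lambda)$. Both $g_i$ and $(\mathcal Tg)_i$ lie between $0$ and $I$. We have $\langle I,\mathcal TI\rangle=2\mu(G_w)$, while (8) gives $\langle\bar W,\mathcal T\bar W\rangle\le4/T_0^2$. The cross terms in $\ell(\mathcal Tg)$ cancel by self-adjointness, so
$$(1+2\lambda)\,\ell(\mathcal Tg)=2\lambda^2\langle\bar W,\mathcal T\bar W\rangle-\tfrac12\langle I,\mathcal TI\rangle\le-\nu^2/2 .$$
The functional $\ell$ has norm at most $\lambda+\sqrt d$, and the projection cannot increase the distance to $\mathcal Tg$. For a sufficiently small constant $\delta$ in Lemma 11, some child therefore lowers $\Psi$ by a constant.

Explore the tree of states to depth $C\log\Lambda$, using fresh copies at each depth. Its size is quasi-polynomial. Lemma 11 is needed only along one path of decreasing potential, so the tree contains a good state with probability $1-o(1)$. We perform Steps 4 and 5 at every state, and analyze a good one.

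#### Step 4: Wide edges

Write $\partial_wi$ for neighborhoods in $G_w$. Test each $\pi(\partial_wi)$ at level $\nu/b$, and let $V_1$ be the set of vertices declared small. Then $\pi(V_1^c)\le2\mu(G_w)/\nu\le2\nu$. Also
$$\sum_j\pi_j|\partial_wj\cap V_1|=\sum_{i\in V_1}\pi(\partial_wi)\le2\nu N'/b=36\nu D/\epsilon .$$
Let $V_2=\{j\in V_1:|\partial_wj\cap V_1|\le\epsilon D/9\}$. Markov's inequality gives $\pi(V_2^c)\le2\nu+324\nu/\epsilon^2\le1/100$. The graph $G_w[V_2]$ has at most $\epsilon N'D/9\le\epsilon|G|$ edges, and we list it as a cheap family.

By (2), the edges touching $V_2^c$ or a lost vertex have energy at most $0.16\,\mathcal E$. If one of the three cheap families has energy at least $\mathcal E/5$, we are done. Otherwise, let $\theta^\circ$ be the restriction of $\theta$ to the edges of $G_3=G_2\setminus G_w$ with no lost endpoint. Then $\|\theta^\circ\|^2\ge\mathcal E/5$.

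#### Step 5: The remaining edges

For $\phi\in\mathbb R^{G_3}$, let $\mathcal W(\phi)$ be the row-by-column block matrix with blocks $\phi_{ij}\tilde Q_{ij}$ on $G_3$ and zero elsewhere. With a fresh copy $Y$ restricted to $G_3$, list
$$\hat\phi=\arg\min\big\{\|\phi\|:\ \|\mathcal W(Y-\phi)\|_{\rm op}\le T_0\sqrt D\log p\big\}.$$
The Gaussian series bound applies with $v\le DT_0^2$, so $\theta|_{G_3}$ is feasible with probability $1-o(1)$. Since $\hat\phi$ is the projection of zero onto a convex set, $\langle\hat\phi,\theta-\hat\phi\rangle\ge0$. Thus $\operatorname{gain}(\hat\phi)\ge\|\hat\phi\|^2$.

Put $\zeta_i=\sqrt{\pi_i}\,L_i^{-1}z_i$ if $i$ is not lost, and $\zeta_i=0$ otherwise. Then $\sum_i\|\zeta_i\|^2\le1$, and $\zeta_i^\top\tilde Q_{ij}\zeta_j=\theta^\circ_{ij}/\sqrt{b\bar{\mathcal E}}$ on $G_3$. Therefore
$$|\langle\hat\phi-\theta,\theta^\circ\rangle|\le2T_0\sqrt{Db\bar{\mathcal E}}\,\log p\le C\sqrt{N\mathcal E}\,\log p=o(\mathcal E).$$
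It follows that $\|\hat\phi\|^2\ge(1-o(1))\|\theta^\circ\|^2\ge\mathcal E/10$, which proves Lemma 8. ∎

## C FAMAR with Latent Factors and Unknown Variances

### C.1 Proof of Theorem 6

We take $\gamma$ small and prove the theorem with $23\gamma$ in place of $\gamma$.

Apply Proposition 2 with $\gamma/5$, and use $\operatorname{gain}(\phi)\le\langle\phi,\theta\rangle^2/\|\phi\|^2\le\|\theta\|^2$. Whenever $\|\theta\|^2\ge p^{1+\gamma}$, it follows that with probability at least $p^{-\gamma}$,
$$\langle\hat\phi,\theta\rangle\ge p^{-\gamma/2}\|\hat\phi\|\,\|\theta\|>0.\tag{9}$$

Vectorize the model as
$$x=\Gamma f+u,\qquad y=\mathbf a^\top f+\mathbf b^\top u+\varepsilon,$$
where $f\sim N(0,I_K)$, $K=k_1k_2$, $u\sim N(0,S)$ and $\mathbf b=\operatorname{vec}B^*$. Put $\Sigma=\Gamma\Gamma^\top+S$. We use batches of size $n_0=\lfloor n/p^{4\gamma}\rfloor$.

**Progress on the factors.** Let $Z$ be a collection of linear functions of $x$. Factoring the determinant of $\operatorname{var}(f,w^\top x\mid Z)$ in two ways gives
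$$\frac{\det\operatorname{var}(f\mid Z,w^\top x)}{\det\operatorname{var}(f\mid Z)}=\frac{\operatorname{var}(w^\top x\mid Z,f)}{\operatorname{var}(w^\top x\mid Z)}\le\frac{\|w\|_S^2}{\operatorname{var}(w^\top x\mid Z)}.\tag{10}$$
The determinant always lies between $\det(I+\Gamma^\top S^{-1}\Gamma)^{-1}$ and $1$. It can therefore be halved at most $q_0=O(\log\Lambda)$ times.

**Reduction by conditioning.** Applying (10) greedily to single entries yields a set $J$ of at most $q_0$ entries with $\operatorname{var}(x_e\mid x_J)\le2s_e$ for every $e\notin J$. We run the procedure below for all sets of at most this size, and analyze this one.

Regressing $x_J$ out of $n_0+|J|$ observations, and taking orthonormal residual coordinates, gives $n_0$ independent draws of the population residuals. These follow a model of the same form on $G=J^c$, with the same $S$ and $\mathbf b$ on $G$ and the same $\sigma_*^2$. We keep the same notation for it, and now have
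$$v_e:=\operatorname{var}(x_e)=s_e+\ell_e\le2s_e,\qquad \ell=\operatorname{diag}(\Gamma\Gamma^\top).$$
Every vector $\Gamma c$ is the restriction to $G$ of a matrix of rank at most $k_1$. The vector $\ell$ is the restriction of a matrix of rank at most $k_1^2$, since $\ell_{ij}$ is a quadratic form in row $i$ of $R^*$ whose coefficients depend only on $j$.

**The target of one round.** Start with no features, and run $\lceil p^{3\gamma}\rceil$ rounds, each adding at most one feature to $Z$. Write
$$\mathbb E(y\mid Z)=\beta_0^\top x,\qquad \rho^2=\operatorname{var}(y\mid Z),\qquad \mathcal R_0=\rho^2-\sigma_*^2 .$$
With $c_*=\operatorname{cov}(f,y-\beta_0^\top x)$, the residual covariance satisfies
$$m:=\operatorname{cov}(x,y-\beta_0^\top x)=\Gamma c_*+S(\mathbf b-\beta_0),\qquad m^\top S^{-1}m\ge m^\top\Sigma^{-1}m=\mathcal R_0 .$$

On a fresh batch, compute the sample variances $\hat v$, the least squares predictor $\beta^\top x$ based on $Z$, and its residual variance $\hat\rho^2$. Put $\iota=p^{2\gamma}/\sqrt{n_0}$. With probability $1-O(1/p)$,
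$$\max_e|\hat v_e/v_e-1|\le\iota,\qquad\|\beta-\beta_0\|_\Sigma\le\rho\iota,\qquad\tfrac12\le\hat\rho/\rho\le2 .$$
Let $\delta=\mathbf b-\beta$, so that $\|\delta\|_S\le\operatorname{sd}(y-\beta^\top x)\le2\rho$. Define
$$\chi=\frac{\sqrt{n_0}}{\hat\rho\,p^{8\gamma}},\qquad\theta=\chi\,\hat v^{-1/2}\circ\{\Gamma c_*+(\hat v-\ell)\circ\delta\}.$$
This is a sum of known entrywise multiples of $\Gamma c_*$, $B^*$, $\ell\circ B^*$, $\ell$ and the all-ones matrix. Each has bounded rank. Hence $\theta$ is pairwise bilinear of bounded dimension, with $M+1$ in place of $M$. Moreover,
$$\|\theta-\chi\,\hat v^{-1/2}\circ m\|\le C\chi\rho\iota\le1.\tag{11}$$
In particular, $\|\theta\|^2\ge p^{1+\gamma}$ as long as
$$\mathcal R_0\ge\rho^2p^{1+18\gamma}/n_0.\tag{12}$$

**Producing copies.** On a fresh batch, let $z_t=y_t-\beta^\top x_t$. Draw independent $\zeta_t\sim N(0,I_K)$ and $g\sim N(0,I/2)$. For $c\in\mathbb R^K$, put $z'_t=z_t+c^\top\zeta_t$ and
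$$Y(c)=\chi\,\hat v^{-1/2}\circ\frac1{n_0}\sum_tz'_tx_t+g .$$
The vector $c$ serves to cancel the sampling error of the factors. With probability $1-O(p^{-2\gamma})$,
$$\Big\|\frac1{n_0}\sum_t z_tf_t-c_*\Big\|\le C\rho\iota,\qquad \sigma_{\min}\Big(\frac1{n_0}\sum_t f_t\zeta_t^\top\Big)\ge \frac{p^{-2\gamma}}{\sqrt{n_0}} .$$
The equation $n_0^{-1}\sum_t z'_tf_t=c_*$ then has a solution with $\|c\|\le C\rho p^{4\gamma}$. This solution depends only on the batch values of $(z_t,f_t,\zeta_t)$.

Let $h_t=\delta^\top u_t$, let $h'_t$ be an independent variable with the same law, and put
$$u'_t=u_t-S\delta\,(h_t-h'_t)/\|\delta\|_S^2,$$
with $u'_t=u_t$ if $\delta=0$. Then $u'_t\sim N(0,S)$ is independent of $(z_t,f_t,\zeta_t)$. With probability $1-O(1/p)$,
$$\Big|\frac1{n_0}\sum_tz'_t(h_t-h'_t)-\|\delta\|_S^2\Big|\le C\|\delta\|_S(\rho+\|c\|)\frac{\log p}{\sqrt{n_0}} .$$
Consequently
$$Y(c)=\theta+\chi\,\hat v^{-1/2}\circ\frac1{n_0}\sum_tz'_tu'_t+g+\mathrm{rem},\qquad\|\mathrm{rem}\|\le p^{-3\gamma}.$$
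The same bound holds after $c$ is rounded to a grid of mesh $\Lambda^{-C}$, with the rounding error included in the remainder.

Since $g$ is independent of everything else, deleting the remainder changes the law by $O(p^{-3\gamma})$ in total variation. Conditionally on the $(z_t,f_t,\zeta_t)$, what remains has mean $\theta$ and independent Gaussian entries. On the events above, their variances are $\frac12+O(p^{-8\gamma})\le1$ with probability $1-O(1/p)$. It is thus a copy of $\theta$.

Algorithm 1 needs polylogarithmically many batches. We run it for every choice of their vectors $c$ from the grid within radius $\Lambda^C$, which gives quasi-polynomially many runs. Each nonzero output defines a candidate $w=\hat v^{-1/2}\circ\hat\phi/\|\hat\phi\|$, with $\|w\|_S^2\le2$. The exceptional probabilities above sum to $o(p^{-\gamma})$. Under (12), it follows from (9) and (11) that with probability at least $(1-o(1))p^{-\gamma}$, some candidate satisfies
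$$w^\top m\ge C^{-1}p^{-\gamma/2}\sqrt{\mathcal R_0}.\tag{13}$$

**Choosing a feature.** Regress $Z$ out of one more batch. With probability $1-O(1/p)$, the sample estimates of $\operatorname{var}(w^\top x\mid Z)$ are correct within a factor of two for all candidates.

If some estimate exceeds $8$, add that feature to $Z$. By (10), this halves $\det\operatorname{var}(f\mid Z)$.

Otherwise all the conditional variances are at most $16$. The sample partial covariances with $y$ then estimate every $w^\top m$ within $\rho(\log p)^C/\sqrt{n_0}$, again with probability $1-O(1/p)$. Under (12), this error is negligible compared with (13). Add the candidate with the largest sample partial covariance. On the event (13), this lowers $\mathcal R_0$ by
$$(w^\top m)^2/\operatorname{var}(w^\top x\mid Z)\ge C^{-1}p^{-\gamma}\mathcal R_0 .$$

**Conclusion.** While (12) holds, each round makes one of these two kinds of progress with probability at least $p^{-\gamma}/2$. Neither quantity ever increases, and $\Lambda^{-2}\le\mathcal R_0\le\Lambda^C$ under (12). So at most $Cp^\gamma\log\Lambda$ rounds can make progress.

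With probability $1-o(1)$, condition (12) therefore fails within $\lceil p^{3\gamma}\rceil$ rounds, which use $o(n)$ observations. Since $n\ge p^{1+23\gamma}$, we then have
$$\mathcal R_0\le C\sigma_*^2p^{1+22\gamma}/n .$$
On $n/4$ unused original observations, regress $y$ on $x_J$ and the selected features. This adds $O(\sigma_*^2p^{4\gamma}/n)$ to the risk.

Finally, choose among the sets $J$ by squared error on another $n/4$ observations. For some polylogarithmic $L$ and all candidates simultaneously, the empirical excess error lies between $\frac12\mathcal R-\sigma_*^2L/n$ and $2\mathcal R+\sigma_*^2L/n$, with probability $1-o(1)$. This follows from Gaussian tail bounds, because $y-\mathbb E(y\mid x)$ is independent of $x$. The selected predictor has risk at most $\sigma_*^2p^{1+23\gamma}/n$. ∎

### C.2 Proof of Proposition 7

Let $\hat\Sigma$ be the sample Gram matrix, $\xi=n^{-1}\sum_t\varepsilon_tX_t$ and $\Delta=\hat B_\lambda-B^*$. With probability $1-o(1)$, three bounds hold:

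* $S/2\preceq\hat\Sigma\preceq2S$;
* the diagonal blocks of $\xi$ have total Frobenius norm at least $p_1^{3/2}/(2\sqrt n)$;
* $|\xi_{1p_2}|\le\log p/\sqrt n$.

Optimality gives $\hat\Sigma\Delta=\xi-\lambda\Xi$ for some $\Xi\in\partial\|\hat B_\lambda\|_*$. Hence
$$\mathcal R(\hat B_\lambda)=\|\Delta\|_S^2\ge\tfrac14\|\xi-\lambda\Xi\|_{S^{-1}}^2 .$$
If $\lambda\le p_1/(4\sqrt n)$, the diagonal blocks give the claim, because $\|\Xi\|_F\le\sqrt{p_1}$.

Suppose $\lambda$ is larger. If $\|\Delta\|_F$ exceeds a small absolute constant, the claim is immediate. Otherwise the leading singular vectors $(\hat u,\hat v)$ of $\hat B_\lambda$ are within $1/4$ of $(e_1,e_{p_2})$, up to a common sign. Since $\hat u^\top\Xi\hat v=1$ and $\|\Xi\|_{\rm op}\le1$, we have $\Xi_{1p_2}\ge1/2$. The entry $(1,p_2)$ has variance one, and it alone contributes at least $c\,p_1^2/n$. ∎
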